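\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\pE}{\tilde{\mathbb E}}
\newcommand{\F}{\mathbb F}
\newcommand{\ok}{\operatorname{ok}}
\newcommand{\bad}{\operatorname{bad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}
\DeclareMathOperator*{\avg}{avg}

\title{Stable formulations of minimum profit conditions\\ in uniform price day-ahead electricity auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider day-ahead electricity auctions with uniform locational prices, in which bids may carry a minimum profit or maximum payment condition. Madani and Van Vyve described the clearing solutions by a MILP with one binary variable per such bid, assuming that prices lie in a given range. Their theorem concerns exactly integral points, and an exponentially small loss of integrality can produce a wrong outcome. We give a formulation with the same binary variables which needs no price range and is stable. Every point of its continuous relaxation is at most as far from the solutions of a bid selection as its acceptance vector is from that selection. Its distance to the convex hull of all solutions is at most $1/\kappa$ times its total fractionality, for any prescribed integer $\kappa$. In particular, the relaxation implies all no-good Benders cuts. For an instance of length $N$, the size is $N^{O(\kappa)}$ with one linear matrix inequality, and $N^{O(\kappa+\log N/\log\log N)}$ with linear constraints only. Auxiliary continuous variables are used; without them, exponentially many linear inequalities are required.
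\end{abstract}

\section{Introduction}

\subsection{Minimum profit conditions and almost integral solutions}

In a day-ahead auction, a power exchange collects offers and demands for the following day. It then computes traded quantities and one price per location and period. If all bids are convex, duality supplies equilibrium prices. Start-up costs and minimum output levels destroy convexity, and an equilibrium may then fail to exist. European rules keep the equilibrium conditions for convex bids and for the network, forbid losses on accepted non-convex bids, and tolerate the rejection of profitable ones.

Madani and Van Vyve \cite{MV18} express these rules through \emph{MP bids} (minimum profit or maximum payment), a class which includes block orders. Their main theorem \cite[Theorem 2]{MV18} concerns a mixed-integer linear system, UMFS, with one binary variable $u_c$ per MP bid. It states that, for prices in a prescribed range, (I) every point of UMFS is a clearing solution and (II) every clearing solution lifts to a point of UMFS.

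This theorem has two limitations. The price range is a hypothesis, from which the big-M constants are derived. Also, nothing is asserted when $u$ is only close to integral, although a solver accepts such points once they fall within its tolerance. The two issues are linked: on some instances, every choice of constants either loses the optimal solution or admits a wrong one at an exponentially small tolerance.

\subsection{Contribution and outline}

We prove (I) and (II) without a price range and extend (I) to the whole continuous relaxation. Measure the distance between two points by the largest change in any linear function, as a fraction of the range of that function. For every integer $\kappa\ge1$ we construct a formulation in which each relaxed point $z$, with acceptance vector $u$, satisfies
\[
\dist(z,\text{solutions with selection }y)\le\|u-y\|_1
\qquad\text{for every binary vector }y,
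\]
where the left-hand side is read as $1$ if $y$ has no solution, and
\[
\dist(z,\text{convex hull of all solutions})\le\frac1\kappa\sum_c\min(u_c,1-u_c).
\]
Statement (I) is the case $u=y$ of the first inequality, whose constant is best possible. Neither constant depends on the data.

The gain is in the hypothesis and in the strength of the formulation, and it has a cost. We use auxiliary continuous variables, and the exponents in the size bounds are large. For fixed $\kappa$ the size is polynomial when a linear matrix inequality is allowed, but our purely linear version is quasi-polynomial. No computational claim is made.

Section \ref{sec:model} gives an example and the model. Section \ref{sec:form} reviews earlier work, proves the main result (Theorem \ref{thm:main}) and compares it with UMFS. Section \ref{sec:ramp} covers ramping constraints, and Section \ref{sec:cuts} identifies the cuts implied by the relaxation.

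\section{Clearing solutions under MP conditions}\label{sec:model}

\subsection{The difficulty on a toy example}\label{sec:toy}

Consider one location and only indivisible block bids. Let $\varphi_c(\pi)$ be the profit of bid $c$ if it is executed at prices $\pi$. With MP conditions enforced, the formulation of \cite{MV18} reduces to the balance equations and
\begin{equation}\label{eq:toy}
\text{welfare}\ge\sum_c s_c,\qquad s_c\ge0,\qquad s_c\ge\varphi_c(\pi)-M_c(1-u_c),
\end{equation}
with constants $M_c\ge0$. Take an odd number $T\ge3$ of periods and the $T+1$ pairs of Table \ref{tab:toy}. Each pair consists of a seller and a buyer with the same profile.

\begin{table}[ht]\centering
\begin{tabular}{c|c|c|c}
Pair & Profile & Limit prices (sell, buy) & MP conditions\\\hline
$0$ & 1 MW in period $T$ & $0,\ 2$ & $0\le\pi_T\le2$\\
$1$ & 1 MW in period $1$ & $1,\ 4$ & $1\le\pi_1\le4$\\
even $j\ge2$ & 2 MW in $j-1$, 1 MW in $j$ & $-1,\ 0$ & $-3\le2\pi_{j-1}+\pi_j\le0$\\
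odd $j\ge3$ & 2 MW in $j-1$, 1 MW in $j$ & $0,\ 1$ & $0\le2\pi_{j-1}+\pi_j\le3$
\end{tabular}
\caption{An instance with small data and large prices}\label{tab:toy}
\end{table}

Let $d_j\in\{-1,0,1\}$ be the buyer's acceptance minus the seller's in pair $j$. Balance reads $d_t+2d_{t+1}=0$ for $1\le t<T$ and $d_T+d_0=0$, so $d=0$ and bids are accepted in pairs. Pair $0$ brings welfare $2$ and every other pair brings $3$. Pairs $1,\dots,T$ can be accepted together, at prices $\pi_j=(-2)^{j-1}$. Their conditions force $\pi_T\ge2^{T-1}$, which excludes pair $0$. This selection is therefore the unique optimum, with welfare $3T$.

Let $M$ be the constant of the seller in pair $0$. At an integral point of \eqref{eq:toy}, rejected bids have $s_c=0$. Hence the optimum is lost if $M<2^{T-1}$.

If $M\ge2^{T-1}$, put $\eta=2^{2-T}$. Accept pair $0$ at level $1-\eta$ and all other pairs fully, and take $\pi_j=2(-1/2)^{T-j}$. The smallest feasible $s_c$ sum to $0$ on pair $0$, to $4-\eta$ on pair $1$ and to $3$ on each other pair. Their total $3T+1-\eta$ is below the welfare $3T+2-2\eta$, so \eqref{eq:toy} holds. This point exceeds the true optimum by at least $1$ and rounds to a selection that no prices support. With $23$ periods and $48$ bids, $\eta<10^{-6}$.

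\subsection{Welfare maximization and notation}

We keep the notation of \cite{MV18}.

\medskip
\begin{tabular}{ll}
$i\in I$, $c\in C$, $h\in H_c$ & hourly bids, MP bids, steps of MP bid $c$\\
$l,t$ & locations and periods; $I_{lt},HC_{lt}$ are the steps placed there\\
$Q_i,Q_{hc}$; $P^i,P^{hc}$ & quantities (negative for offers); limit prices\\
$r_{hc}$, $F_c$ & minimum acceptance ratio, fixed cost\\
$e^k_{lt},a_{mk},w_m$ & network data\\
$x,u,n$ & accepted fractions, acceptances of MP bids, network variables
\end{tabular}
\medskip

The data are rational, of total encoding length $N$, and $C=\{1,\dots,\nu\}$. Welfare is
\[
W(x,u)=\sum_iP^iQ_ix_i+\sum_{c,h}P^{hc}Q_{hc}x_{hc}-\sum_cF_cu_c .
\]
Let $\mathcal P$ be the set of all $(x,u,n)$ with
\begin{gather*}
0\le x_i\le1,\qquad r_{hc}u_c\le x_{hc}\le u_c,\qquad 0\le u_c\le1,\\
\sum_{i\in I_{lt}}Q_ix_i+\sum_{hc\in HC_{lt}}Q_{hc}x_{hc}=\sum_ke^k_{lt}n_k,\qquad \sum_ka_{mk}n_k\le w_m .
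\end{gather*}
We assume that $\mathcal P$ is nonempty and bounded. Boundedness only concerns the network variables, and holds for flows or net positions with finite capacities.

\subsection{Dual conditions and the set to be described}\label{sec:dual}

A \emph{selection} is a vector $y\in\{0,1\}^\nu$. The dual of maximizing $W$ over $\mathcal P\cap\{u=y\}$ has objective $D=\sum_is_i+\sum_c(s_c-du^a_c)+\sum_mw_mv_m$ and constraints
\begin{gather*}
s_i+Q_i\pi_{l(i)t(i)}\ge Q_iP^i,\qquad
s^{max}_{hc}-s^{min}_{hc}+Q_{hc}\pi_{l(hc)t(hc)}=Q_{hc}P^{hc},\\
s_c+du^r_c-du^a_c\ge\sum_h(s^{max}_{hc}-r_{hc}s^{min}_{hc})-F_c,\qquad
\sum_ma_{mk}v_m=\sum_{l,t}e^k_{lt}\pi_{lt},\\
s,v,du^a,du^r\ge0,\qquad du^r_c=0\text{ if }y_c=1,\qquad du^a_c=0\text{ if }y_c=0 .
\end{gather*}
A \emph{clearing solution} for $y$ is a point of $\mathcal P\cap\{u=y\}$ together with a dual feasible point such that $W\ge D$. This inequality is equivalent to the complementarity conditions, so these are the solutions described in \cite[Theorem 2]{MV18}. The MP conditions amount to the further requirement $du^a=0$ \cite[Corollary 1]{MV18}. Our results hold with or without this requirement. A selection is \emph{admissible} if it has a clearing solution.

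For admissible $y$, let $W(y)$ be the optimal welfare. The clearing solutions form a product $X_y\times D_y$, where $X_y$ is the set of primal points with $W=W(y)$ and $D_y$ the set of dual points with $D=W(y)$.

Without a price range, $D_y$ may be unbounded, so we normalize it. Split $\pi$ into two nonnegative vectors, collect all dual variables in $\lambda\ge0$, and write $D_y=\{\lambda\ge0:A_y\lambda\le f_y\}$. Let $\Delta$ be the simplex of all $(\lambda_0,\hat\lambda)\ge0$ whose entries sum to $1$. Put
\[
Z=\mathcal P\times\Delta,\qquad
Z_y=X_y\times\{(\lambda_0,\hat\lambda)\in\Delta:A_y\hat\lambda\le\lambda_0f_y\}
\]
for admissible $y$. Put $Z_y=\emptyset$ for the other selections, and $Z^*=\bigcup_yZ_y$.

Every clearing solution, however large its prices, is represented in $Z^*$ by scaling $(1,\lambda)$. Conversely, the primal part of a point of $Z^*$ always belongs to a clearing solution. If $\lambda_0>0$, then $\hat\lambda/\lambda_0$ completes it. If $\lambda_0=0$, then $\hat\lambda$ is a recession direction of $D_y$, and maximizing $\lambda_0$ over $Z_y$ returns finite prices.

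If the market does bound the dual variables, one may instead take $Z=\mathcal P\times B$ for a box $B$, and let $Z_y$ consist of the unscaled clearing solutions in $Z$. The proofs use only the following property, which holds in both cases by linear programming.

\begin{observation}\label{obs:poly}
$Z$ is a rational polytope. Each $Z_y$ is a possibly empty polytope contained in $Z\cap\{u=y\}$, and inequalities describing it can be computed from $y$ in time polynomial in $N$.
\end{observation}

Distances are measured in the norm $\|\cdot\|_Z$ with unit ball $Z-Z$. Thus $\|z-z'\|_Z\le\eta$ means that every linear function differs between $z$ and $z'$ by at most $\eta$ times its range on $Z$. For $z\in Z$ define
\[
\psi_y(z)=\dist(z,Z_y)\ \text{ if }Z_y\ne\emptyset,\qquad \psi_y(z)=1\ \text{ otherwise}.
\]
The function $\psi_y$ is convex, with values in $[0,1]$.

\section{Modelling MP conditions in a stable way}\label{sec:form}

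We first review related formulations, then build the new one, and finally compare it with UMFS.

\subsection{Exact formulations and their strength: earlier work}

UMFS extends the primal-dual models of \cite{MV15,MV17}. Decomposition methods remove inadmissible selections by cuts generated during the search \cite{MMP,MV18}, and Ceyhan, K\"oksalan and Lokman \cite{CKL} improve these methods with price-based cuts. The recent proposal \cite{WHZK} changes the pricing rule, and so addresses a different problem. For bilevel linear programs, valid big-Ms of polynomial encoding length can be computed \cite{Buchheim}, while checking a proposed value is hard \cite{KLPS}. Section \ref{sec:toy} shows that no choice of constants gives stability. Hoffman's theorem \cite{Hoffman} bounds the distance from a relaxed point to the solutions of a selection, but its constant depends on the data.

The closest general results concern sets of binary vectors. A Boolean circuit gives an exact linear formulation of proportional size \cite{Yannakakis,Hrubes,HT}. In that formulation an error can double at each gate. Fiorini, Huynh and Weltge \cite[Theorem 5]{FHW} start from a Boolean \emph{formula} $\phi$ and obtain a relaxation of size $O(\nu|\phi|^\kappa)$ which implies all valid inequalities of notch at most $\kappa$ (see Section \ref{sec:cuts}). Admissibility is a linear programming question, however, and no formulas of quasi-polynomial size are known for it. Their result also does not control continuous variables. Table \ref{tab:comp} summarizes the situation.

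\begin{table}[ht]\centering
\begin{tabular}{c|c|c|c}
Approach & Size & Price range & Guarantee for fractional $u$\\\hline
UMFS \cite{MV18} & linear & needed & error can grow by $2^{\Omega(T)}$\\
Circuits \cite{Yannakakis} & polynomial & no & loss exponential in the depth\\
Formulas \cite{FHW} & $O(\nu|\phi|^\kappa)$ & no & notch $\kappa$, on $u$ only\\
Here, linear & $N^{O(\kappa+\log N/\log\log N)}$ & no & Theorems \ref{thm:main} and \ref{thm:notch}\\
Here, conic & $N^{O(\kappa)}$ & no & Theorems \ref{thm:main} and \ref{thm:notch}
\end{tabular}
\caption{Formulations whose only integer variables are the $u_c$}\label{tab:comp}
\end{table}

Several of our tools are borrowed. Low-degree encodings as a means of limiting the growth of errors come from interactive proofs \cite{FL}. Kalai, Raz and Rothblum \cite{KRR} use them against locally consistent distributions, and \cite{KRRe} applies this to linear programs of quasi-polynomial size. The linear version of Lemmas \ref{lem:detect} and \ref{lem:circuit} adapts that idea, and we claim little novelty for it. Local distributions and moment matrices are those of \cite{SA,Lasserre}. The conic version carries the classical estimate for expander walks \cite{AKS,HLW} over to moment matrices. To our knowledge, the data-independent error bounds for the full mixed-integer set are new, as is the polynomial size at which they are obtained.

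\subsection{A new formulation}

A circuit computes a well-conditioned description of $Z_y$ from $y$. A convex system evaluates this circuit at a fractional $u$ with very little error. A disjunction joins the two. Letters other than $u,y,z,\nu,\kappa,N$ and $Z$ are local to this subsection and the appendix.

\subsubsection{A well-conditioned description for each selection}

The first lemma is standard \cite{Lenstra,AK}.

\begin{lemma}[Barycentric spanners]\label{lem:span}
Given a nonempty rational polytope, one can find in polynomial time an affine basis of vertices in which every point of the polytope has all its barycentric coordinates in $[-2,2]$.
\end{lemma}

\begin{proof}
Start with any affine basis of vertices. By linear programming, look for a vertex with a coordinate of absolute value above $2$, and exchange it with the corresponding basis element. The volume of the simplex more than doubles. Vertices have polynomial encoding length, so only polynomially many exchanges can occur.
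\end{proof}

Our circuits have gates $1,\dots,S$. The first $\nu$ are the inputs, and each later gate is a Boolean function of two earlier ones. Write $g(y)\in\{0,1\}^S$ for the gate values on input $y$.

\begin{lemma}[From accurate bits to accurate solutions]\label{lem:R}
In time polynomial in $N$ one can construct a circuit, a positive integer $K\le N^{O(1)}$, and an extended formulation with bounded variables of a polytope $\mathcal R\subseteq[0,1]^S\times Z$, such that for every selection $y$:
\begin{itemize}
\item[(i)] $(g(y),z)\in\mathcal R$ for all $z\in Z_y$;
\item[(ii)] $\psi_y(z)\le K\|b-g(y)\|_1$ for all $(b,z)\in\mathcal R$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $p=\dim Z$. By Lemma \ref{lem:span}, choose affine coordinates in which $Z\subseteq[-2,2]^p$ and $Z$ contains the origin and the unit vectors. Then $\|\cdot\|_Z\le\|\cdot\|_1$, and $\|a\|_Z\le1$ for $a\in Z$.

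\emph{The circuit.} One output flags whether $Z_y\neq\emptyset$. If $Z_y$ is empty, all outputs are zero. Otherwise write $Z_y=\{z:f_j(z)\ge0,\ j\le J\}$ with affine $f_j$, padded so that $J$ does not depend on $y$. Lemma \ref{lem:span} gives $a_0,\dots,a_p\in Z_y$, with repetitions if necessary, such that each point of $Z_y$ equals $\sum_i\xi_ia_i$ with $\sum_i\xi_i=1$ and $|\xi_i|\le2$. Put
\[
d_{ij}=f_j(a_i)\big/\max_{i'}f_j(a_{i'})\in[0,1],\qquad\text{with }0/0=0 .
\]
The circuit outputs each coordinate $a_{ik}$ and each $d_{ij}$. Such a number $\rho\in[-2,2]$ is written as $(\alpha^+-\alpha^-)/\beta$, where $\alpha^\pm\in[0,1)$ and $\beta\in[1/4,1/2)$ have a fixed polynomial number of binary digits. This form is obtained by dividing numerator and denominator by a power of two. The computation takes polynomial time, so a circuit for it can be built in polynomial time.

\emph{The polytope.} For a coordinate $b'$ of $b$ and a variable $t\in[-4,4]$, let $b'\circ t$ be a new variable subject to the McCormick inequalities
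\[
|b'\circ t|\le4b',\qquad |b'\circ t-t|\le4(1-b').
\]
They give $|b'\circ t-\epsilon t|\le4|b'-\epsilon|$ for $\epsilon\in\{0,1\}$. Introduce $\xi_0,\dots,\xi_p\in[-2,2]$. For each output number $\rho$ with first index $i$, introduce $t[\rho]\in[-4,4]$ and impose
\[
\sum_{k\ge1}2^{-k}\,\beta_k\circ t[\rho]=\sum_{k\ge1}2^{-k}(\alpha^+_k\circ\xi_i-\alpha^-_k\circ\xi_i).
\]
Here $\alpha^\pm_k,\beta_k$ are the coordinates of $b$ at the gates carrying the digits of $\rho$. Finally, require that the flag coordinate of $b$ be $1$, that $z\in Z$, and that
\[
\sum_i\xi_i=1,\qquad z_k=\sum_it[a_{ik}]\quad(k\le p),\qquad\sum_it[d_{ij}]\ge0\quad(j\le J).
\]
Statement (i) follows by taking exact products, with $t[\rho]=\rho\xi_i$.

\emph{The error bound.} Let $e=\|b-g(y)\|_1$. If $Z_y=\emptyset$, the flag gives $e\ge1=\psi_y(z)$. Otherwise, with the numbers computed on input $y$, we have $|\beta t[\rho]-(\alpha^+-\alpha^-)\xi_i|\le12e$. Hence $|t[\rho]-\rho\xi_i|\le48e$. With $\tau=48(p+1)e$, it follows that
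\[
\Big\|z-\sum_i\xi_ia_i\Big\|_Z\le p\tau,\qquad\sum_id_{ij}\xi_i\ge-\tau .
\]
Set $\xi'_i=(\xi_i+\tau)/(1+(p+1)\tau)$, so that $\sum_i\xi'_i=1$. For each $j$, either all $d_{ij}$ vanish or $\sum_id_{ij}\ge1$. In both cases $\sum_id_{ij}\xi'_i\ge0$. Thus $z'=\sum_i\xi'_ia_i$ lies in $Z_y$. Since $|\xi'_i-\xi_i|\le(2p+3)\tau$,
\[
\|z-z'\|_Z\le p\tau+(p+1)(2p+3)\tau\le200(p+1)^3e .
\]
Take $K=200(p+1)^3$.
\end{proof}

\subsubsection{Evaluating the circuit at a fractional point}

Pad the circuit so that $S\ge16$, and put $\gamma=1/(12SK)$. We attach two kinds of short labels to a selection.

\emph{Syndromes.} Take a prime in $(\nu,2\nu]$. Modulo this prime, let $\chi_c=(1,c,\dots,c^{4\kappa-2})$ and $\sigma(y)=\sum_cy_c\chi_c$. Any set of at most $4\kappa-1$ of the $\chi_c$ is independent, by Vandermonde's determinant. Hence
\begin{equation}\label{eq:code}
y\ne y',\quad\sigma(y)=\sigma(y')\quad\Longrightarrow\quad\|y-y'\|_1\ge4\kappa .
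\end{equation}

\emph{Fingerprints.} Let $h=\lceil\sqrt{\log_2S}\rceil$, and let $m$ be the least even integer with $h^m\ge S$. Then $m+h=O(\log S/\log\log S)$. We use a prime field $\F=\F_q$ and a set $\Omega$ of walks on $\F^m$, each with $\bar t$ vertices. There are two choices.
\begin{itemize}
\item \emph{Linear version.} Take $mh/\gamma\le q\le2mh/\gamma$ and $\bar t=1$. Thus $\Omega=\F^m$.
\item \emph{Conic version.} Take $256(mh)^2\le q\le512(mh)^2$ and $\bar t=\lceil8\log(1/\gamma)/\log q\rceil$. On any square number of vertices there is an explicit $8$-regular undirected multigraph whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ (Margulis, Gabber and Galil; see \cite[Section 8]{HLW}). Take a power of this graph on $\F^m$, of degree $q^{O(1)}$, whose transition matrix $M$ has all nontrivial eigenvalues in $[-q^{-1/4},q^{-1/4}]$. Let $\Omega$ consist of its walks with $\bar t$ vertices, counted with multiplicity.
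\end{itemize}
Assign distinct points $o_1,\dots,o_S$ of the grid $\{0,\dots,h-1\}^m\subseteq\F^m$ to the gates. Let $\ell_j$ be the polynomial of degree less than $h$ in each variable which equals $1$ at $o_j$ and $0$ on the rest of the grid. For a walk $\omega$, let $\ell_j(\omega)$ list its values along $\omega$.

The following functions of $y$ are called \emph{statistics}:
\begin{itemize}
\item the gate values $g_j$, and the partial syndromes $\sigma_j=\sum_{c\le j}y_c\chi_c$ for $0\le j\le\nu$;
\item the values $E_{j,r}=\sum_{i\le j}g_i\ell_i(r)$, for $0\le j\le S$ and $r\in\F^m$;
\item the restriction $\Lambda_{j,L}$ of $r\mapsto E_{j,r}$ to each axis-parallel line $L$, a univariate polynomial of degree less than $h$;
\item the fingerprint $G_{j,\omega}$, which lists the values $E_{j,r}$ along $\omega$, for each walk with at most $\bar t$ vertices.
\end{itemize}
They satisfy the following \emph{relations}, each involving at most three statistics: the equation of each gate, and
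\begin{gather}
\sigma_0=0,\quad\sigma_j=\sigma_{j-1}+g_j\chi_j,\qquad
G_{0,\omega}=0,\quad G_{j,\omega}=G_{j-1,\omega}+g_j\ell_j(\omega),\label{eq:upd}\\
E_{j,o_i}=g_i\quad(i\le j),\qquad E_{j,r}=\Lambda_{j,L}(r)\quad(r\in L),\label{eq:line}\\
G_{j,(r)}=E_{j,r},\qquad G_{j,(\omega,r)}=(G_{j,\omega},E_{j,r}).\label{eq:walk}
\end{gather}

We now treat the statistics as free symbols, each ranging over its finite alphabet. The system \textbf{LOCAL} has one probability distribution for every set of at most seven statistics. Each distribution is supported on the joint values satisfying the relations within its set, and the distributions agree on common marginals. These are linear constraints. They define a linear functional $\pE$ on sums of functions of at most seven statistics each. We also impose $\pE[g_c]=u_c$ for $c\le\nu$.

In the conic version we add the following condition. For the indicator $\phi$ of each joint value of three statistics, the matrix
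\[
\big(\pE[\phi\,\mathbf 1\{X=a\}\,\mathbf 1\{X'=a'\}]\big)_{(X,a),(X',a')},
\]
indexed by statistics and their values, is positive semidefinite. These blocks form one linear matrix inequality. They imply
\begin{equation}\label{eq:psd}
\pE[\phi V^2]\ge0
\end{equation}
whenever $\phi\ge0$ depends on at most three statistics and $V$ is a sum of functions of one statistic each. In both versions, evaluation at a selection is a solution of LOCAL.

Given a selection $y$ and a statistic $X$, write $\ok(X)=\mathbf 1\{X=X(y)\}$ and $\bad(X)=1-\ok(X)$.

\begin{lemma}[Fingerprints detect a wrong gate]\label{lem:detect}
Consider a solution of LOCAL, a selection $y$ and indices $1\le i\le j\le S$. With $A=\ok(\sigma_\nu)\bad(g_i)$,
\[
\avg_{\omega\in\Omega}\pE[A\ok(G_{j,\omega})]\le\gamma\,\pE[A].
\]
\end{lemma}

\begin{proof}
See the appendix.
\end{proof}

For $\omega\in\Omega$, a syndrome $\sigma$ and $\theta\in\F^{\bar t}$, define the linear expressions
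\[
\mu_{\omega\sigma\theta}=\pE[\mathbf 1\{\sigma_\nu=\sigma,\ G_{S,\omega}=\theta\}],\qquad
b_{\omega\sigma\theta}=\pE[\mathbf 1\{\sigma_\nu=\sigma,\ G_{S,\omega}=\theta\}\,g]\in\mathbb R^S .
\]

\begin{lemma}[Errors do not accumulate]\label{lem:circuit}
For every solution of LOCAL there is a random selection $Y$ with mean $u$ such that $\sum_\theta\mu_{\omega\sigma\theta}=\Pr[\sigma(Y)=\sigma]$ for all $\omega$ and $\sigma$. Moreover, for every selection $y$, with $\sigma=\sigma(y)$ and $\theta_\omega=G_{S,\omega}(y)$,
\begin{equation}\label{eq:circuit}
\avg_{\omega\in\Omega}\Big(\sum_{\theta\ne\theta_\omega}\mu_{\omega\sigma\theta}
+K\|b_{\omega\sigma\theta_\omega}-\mu_{\omega\sigma\theta_\omega}g(y)\|_1\Big)
\le2\Pr[\sigma(Y)=\sigma,\ Y\ne y].
\end{equation}
\end{lemma}

\begin{proof}
Choose $\omega\in\Omega$ uniformly and put $T_j=(\sigma_j,G_{j,\omega})$. The local distributions of $(T_{j-1},g_j,T_j)$, $1\le j\le\nu$, agree on their overlaps. They can therefore be joined into a Markov chain. Let $Y=(g_1,\dots,g_\nu)$ in this chain. Its mean is $u$. By \eqref{eq:upd}, $T_\nu=(\sigma(Y),G_{\nu,\omega}(Y))$ almost surely. In particular $\Pr[\sigma(Y)=\sigma]=\pE[\mathbf 1\{\sigma_\nu=\sigma\}]$, which gives the first assertion.

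Fix $y$ and put
\[
e_i=\pE[\ok(\sigma_\nu)\bad(g_i)],\qquad\Phi_j=\avg_\omega\pE[\ok(\sigma_\nu)\bad(G_{j,\omega})].
\]
The construction of $Y$ gives $\Phi_\nu\le\Pr[\sigma(Y)=\sigma(y),\,Y\ne y]$. For $i\le j$, Lemma \ref{lem:detect} gives $e_i\le\Phi_j+\gamma e_i$, so $e_i\le2\Phi_j$.

Let gate $j>\nu$ read gates $i,i'<j$. Its equation and \eqref{eq:upd} imply
\[
\bad(G_{j,\omega})\le\bad(G_{j-1,\omega})+\ok(G_{j-1,\omega})\big(\bad(g_i)+\bad(g_{i'})\big).
\]
Multiply by $\ok(\sigma_\nu)$. Six statistics are involved, counting $g_j$, so $\pE$ preserves the inequality. Averaging over $\omega$ and using Lemma \ref{lem:detect},
\[
\Phi_j\le\Phi_{j-1}+\gamma(e_i+e_{i'})\le(1+4\gamma)\Phi_{j-1}.
\]
Hence $\Phi_S\le\exp(4\gamma S)\Phi_\nu\le\exp(1/3)\Phi_\nu$. The left-hand side of \eqref{eq:circuit} equals
\[
\Phi_S+K\sum_i\avg_\omega\pE[\ok(\sigma_\nu)\ok(G_{S,\omega})\bad(g_i)].
\]
By Lemma \ref{lem:detect} again, this is at most $(1+2KS\gamma)\Phi_S\le\frac76\exp(1/3)\Phi_\nu\le2\Phi_\nu$.
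\end{proof}

\subsubsection{The formulation and the main theorem}

\noindent\textbf{Stable Market Clearing Feasible Set (SMFS):}
\begin{align}
&\text{LOCAL, where $u$ is the acceptance part of $z$},\nonumber\\
&(b_{\omega\sigma\theta},z_{\omega\sigma\theta})\in\mu_{\omega\sigma\theta}\mathcal R&&\forall\,\omega,\sigma,\theta,\label{eq:copy}\\
&z=\sum_{\sigma,\theta}z_{\omega\sigma\theta}&&\forall\,\omega,\label{eq:sum}\\
&u\in\{0,1\}^\nu .\nonumber
\end{align}
As in disjunctive programming \cite{Balas}, \eqref{eq:copy} is a copy of the system of Lemma \ref{lem:R} with its constant terms multiplied by $\mu_{\omega\sigma\theta}$. It is linear. The only coefficients, apart from those describing $Z$ and its affine coordinates, have absolute value at most $4$. No bound on prices or surpluses occurs.

\begin{theorem}\label{thm:main}
For every integer $\kappa\ge1$, the conic version of SMFS can be constructed in time and size $N^{O(\kappa)}$, and the linear version in time and size $N^{O(\kappa+\log N/\log\log N)}$. In both versions:
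\begin{itemize}
\item[(I)] every feasible point has $z\in Z^*$;
\item[(II)] every $z\in Z^*$ lifts to a feasible point.
\end{itemize}
Moreover, every point of the continuous relaxation has $z\in Z$ and satisfies:
\begin{itemize}
\item[(III)] $\psi_y(z)\le\|u-y\|_1$ for every selection $y$;
\item[(IV)] $\dist(z,\conv Z^*)\le\frac1\kappa\sum_c\min(u_c,1-u_c)$, provided that $Z^*\ne\emptyset$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Size.} The construction is polynomial in $N$, $q^{m+h+\bar t}$, $|\Omega|$ and the number $N^{O(\kappa)}$ of syndromes. In the linear version $q=N^{O(1)}$, which gives the stated bound. In the conic version $q=(\log S)^{O(1)}$, so $q^{m+h}=S^{O(1)}$. Also $q^{\bar t}\le q\gamma^{-8}$ and $|\Omega|=q^{m+O(\bar t)}$, and both are polynomial in $N$.

\emph{Proof of (II).} Let $z\in Z_y$ and take $\pE$ to be evaluation at $y$. For each $\omega$, exactly one $\mu_{\omega\sigma\theta}$ equals $1$, and there $b_{\omega\sigma\theta}=g(y)$. Place $z$ in that copy, using Lemma \ref{lem:R}(i), and set the other copies to zero.

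\emph{A common estimate.} Take a point of the relaxation and the random selection $Y$ of Lemma \ref{lem:circuit}. Copies with $\mu_{\omega\sigma\theta}=0$ vanish by boundedness, and we omit them. For the others, put $\bar z_{\omega\sigma\theta}=z_{\omega\sigma\theta}/\mu_{\omega\sigma\theta}\in Z$. By \eqref{eq:sum},
\begin{equation}\label{eq:comb}
z=\avg_\omega\sum_{\sigma,\theta}\mu_{\omega\sigma\theta}\,\bar z_{\omega\sigma\theta}.
\end{equation}
This is a convex combination, so $z\in Z$. Given a selection $y$, let $\sigma=\sigma(y)$. Apply Lemma \ref{lem:R}(ii) to the copy with $\theta=G_{S,\omega}(y)$, and the bound $\psi_y\le1$ to the other copies with this syndrome. Then \eqref{eq:circuit} yields
\begin{equation}\label{eq:key}
\avg_\omega\sum_\theta\mu_{\omega\sigma\theta}\,\psi_y(\bar z_{\omega\sigma\theta})
\le2\Pr[\sigma(Y)=\sigma,\ Y\ne y].
\end{equation}
Since $y$ is binary, we also have $\mathbb E\|Y-y\|_1=\|u-y\|_1$.

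\emph{Proof of (III) and (I).} Convexity, \eqref{eq:comb} and \eqref{eq:key} give
\[
\psi_y(z)\le\Pr[\sigma(Y)\ne\sigma(y)]+2\Pr[\sigma(Y)=\sigma(y),\ Y\ne y].
\]
The first event implies $\|Y-y\|_1\ge1$. The second implies $\|Y-y\|_1\ge2$, by \eqref{eq:code}. They are disjoint, so (III) follows. If $u$ is binary, then $\psi_u(z)=0$, which is (I).

\emph{Proof of (IV).} Let $y$ be a nearest binary vector to $u$. For each syndrome $\sigma$ of some selection, choose a selection $y^\sigma$ with that syndrome which is closest to $y$. By \eqref{eq:code} and the triangle inequality, every other selection with syndrome $\sigma$ is at distance at least $2\kappa$ from $y$. On $Z$, the convex function $\dist(\cdot,\conv Z^*)$ is at most $\psi_{y^\sigma}$, whether or not $y^\sigma$ is admissible. Apply \eqref{eq:key} to each $y^\sigma$ and use \eqref{eq:comb}:
\[
\dist(z,\conv Z^*)\le2\sum_\sigma\Pr[\sigma(Y)=\sigma,\ Y\ne y^\sigma]
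\le2\Pr[\|Y-y\|_1\ge2\kappa]\le\frac{\|u-y\|_1}{\kappa}.\qedhere
\]
\end{proof}

\subsection{Comparison with UMFS}

Statements (I) and (II) are those of \cite[Theorem 2]{MV18}, with normalized dual variables in place of the price range. In a linear formulation some such change of variables is unavoidable. The nonempty fibres of a polyhedron over different values of $u$ have the same recession cone. In Section \ref{sec:toy}, however, the empty selection is supported by all prices and the optimal selection by a bounded set of prices.

Statements (III) and (IV) have no counterpart for UMFS. In the same example, both fail by a factor $2^{\Omega(T)}$ for every choice of constants which retains the optimum.

The constant in (III) cannot be lowered. Any convex relaxation contains the segment joining a solution for $y$ to a solution for a selection that differs in one bid $c$. On this segment $\psi_y(z)\ge|u_c-y_c|=\|u-y\|_1$.

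Nor can a linear formulation with (II) and (IV) be built in time polynomial in both $N$ and $\kappa$, unless $\mathrm P=\mathrm{NP}$. Encode Subset Sum by sell blocks and one buy block $c$, all with limit price zero. For $\kappa=\nu$, the relaxed maximum of $u_c$ is $1$ on yes-instances and at most $1/2$ on no-instances.

UMFS has the advantage of using no auxiliary variable. A midpoint argument in the style of \cite{Jeroslow} shows that a small stable MILP cannot share it.

\begin{observation}
For each $k\ge2$ there is an instance with $2k+2$ block bids on which every linear system without auxiliary variables satisfying (II) and (III) has at least $\binom{2k}{k}$ inequalities.
\end{observation}

\begin{proof}
Take one location and one period, $2k$ sell blocks of 1 MW, and two buy blocks of $k-1$ and $2$ MW. All limit prices are zero. Every balanced selection is supported by $\lambda=0$. Fix this dual point and identify outcomes with acceptance vectors.

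For a set $A$ of $k$ sellers, the point $p_A=(\mathbf 1_A,1,1/2)$ is at distance $1/2$ from the unbalanced selection $(\mathbf 1_A,1,0)$. By (III) it must be cut off. For $A\ne A'$ and $j\in A'\setminus A$, the midpoint of $p_A$ and $p_{A'}$ is also the midpoint of the solutions $(\mathbf 1_{A\cup\{j\}},1,1)$ and $(\mathbf 1_{A'\setminus\{j\}},1,0)$. So no valid inequality cuts off two of the points $p_A$.
\end{proof}

\section{Adding ramping constraints}\label{sec:ramp}

The ramping constraints of \cite[Section 4]{MV18} are linear in $(x,u)$. Add them to $\mathcal P$ and add their multipliers to $\lambda$. As shown there, the MP conditions still read $du^a=0$. For each selection, $W(y)$ and the feasibility of $D_y$ are again determined by linear programs of polynomial size. Observation \ref{obs:poly} therefore holds, and so does Theorem \ref{thm:main}.

The same argument allows any further restriction on selections which can be checked in polynomial time, such as exclusive groups of bids. One sets $Z_y=\emptyset$ when the restriction fails.

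\section{Benders cuts implied by the relaxation}\label{sec:cuts}

The decomposition of \cite{MV18} generates cuts one at a time. The relaxation of SMFS satisfies several exponential families of cuts from the start.

\begin{corollary}[No-good and optimality cuts]
Every point of the continuous relaxation satisfies the following inequalities.
\begin{itemize}
\item[(i)] For each inadmissible $y$: $\ \sum_{c:y_c=1}(1-u_c)+\sum_{c:y_c=0}u_c\ge1$.
\item[(ii)] For each admissible $y$ and each linear function $f$:
\[
f(z)\le\max_{Z_y}f+\big(\max_Zf-\min_Zf\big)\|u-y\|_1 .
\]
\end{itemize}
\end{corollary}

\begin{proof}
These are the two cases of Theorem \ref{thm:main}(III).
\end{proof}

Family (i) contains all the no-good cuts of \cite[Theorem 5]{MV18}. With $f=\pm W$, family (ii) gives welfare cuts of the type introduced in \cite{LL}, whose coefficient involves no market price.

Following \cite{FHW}, an inequality $\sum_c\alpha_c|u_c-y_c|\ge1$ with $\alpha\ge0$ and binary $y$ has \emph{notch} at most $\kappa$ if any $\kappa$ of its coefficients sum to at least $1$. Such an inequality is linear on $[0,1]^\nu$.

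\begin{theorem}[Stronger cuts]\label{thm:notch}
Let $\kappa\le\nu$. Every inequality of notch at most $\kappa$ which holds for all admissible selections holds on the continuous relaxation of SMFS.
\end{theorem}

\begin{proof}
Let $a(u)=\sum_c\alpha_c|u_c-y_c|$ be its left-hand side. Since $a(u)=\mathbb E\,a(Y)$, it suffices to show $\mathbb E[a(Y)\mid\sigma(Y)=\sigma]\ge1$ for each $\sigma$ of positive probability. This is clear unless some selection $y'$ with syndrome $\sigma$ has $a(y')<1$.

Such a $y'$ is inadmissible, so $\psi_{y'}\equiv1$. Then \eqref{eq:key} gives $\Pr[Y\ne y'\mid\sigma(Y)=\sigma]\ge1/2$. Also, $y'$ differs from $y$ in fewer than $\kappa$ places. By \eqref{eq:code}, every other selection with syndrome $\sigma$ differs from $y$ in more than $3\kappa$ places, and so has $a\ge3$. The conditional expectation is therefore at least $3/2$.
\end{proof}

In particular, a globally valid strengthened cut $\sum_{c:y_c=1}(1-u_c)\ge1$ of \cite[Theorem 6]{MV18} is implied whenever $y$ rejects fewer than $\kappa$ bids.

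\section{Conclusions}

Auctions with MP bids admit an exact formulation with one binary variable per bid and no price range. Its continuous relaxation satisfies an error bound with the best possible constant, implies all no-good cuts, and lies within any fixed multiple of the fractionality from the convex hull. The size is polynomial with one linear matrix inequality and quasi-polynomial without it. We do not know whether a MILP of polynomial size can have these properties. Finding versions small enough for use by an exchange also remains open.

\appendix
\section{Omitted proof}

\subsection{Proof of Lemma \ref{lem:detect}}

Put $B_r=\ok(E_{j,r})$. Let $V=1$ in the linear version. In the conic version, let $V$ be any sum of functions of one statistic each. We first show that
\begin{equation}\label{eq:weak}
\avg_{r\in\F^m}\pE[AB_rV^2]\le\frac{mh}{q}\,\pE[AV^2].
\end{equation}

Let $L$ be an axis-parallel line through a point $r'$, and let $\Lambda^y$ be the value of $\Lambda_{j,L}$ at $y$. Two distinct polynomials of degree less than $h$ agree at fewer than $h$ points. Hence, for every value $\Lambda$ of the symbol $\Lambda_{j,L}$,
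\[
\avg_{r\in L}\mathbf 1\{\Lambda(r)=\Lambda^y(r)\}\le\mathbf 1\{\Lambda(r')=\Lambda^y(r')\}+h/q .
\]
The slack of this inequality, multiplied by $A$, is a nonnegative function of three statistics. Apply \eqref{eq:psd}, or plain nonnegativity when $V=1$. By \eqref{eq:line}, each indicator can then be replaced by the corresponding $B_r$; after expanding $V^2$, each replacement involves at most six statistics. This gives
\[
\avg_{r\in L}\pE[AB_rV^2]\le\pE[AB_{r'}V^2]+\frac hq\,\pE[AV^2].
\]
Start at $o_i$, where $\pE[AB_{o_i}V^2]=0$ because $E_{j,o_i}=g_i$. Replace the $m$ coordinates one after another by independent uniform elements of $\F$. Adding the $m$ resulting inequalities proves \eqref{eq:weak}.

In the linear version $G_{j,(r)}=E_{j,r}$ and $mh/q\le\gamma$, so the lemma is proved.

For the conic version, consider families $U=(U(r))_{r\in\F^m}$ of sums of functions of one statistic each. Define
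\[
\langle U,U'\rangle=\avg_r\pE[AU(r)U'(r)],\qquad
\|U\|^2=\langle U,U\rangle,\qquad
\|U\|_B^2=\avg_r\pE[AB_rU(r)^2].
\]
By \eqref{eq:psd}, $\|\cdot\|$ and $\|\cdot\|_B$ are seminorms and $\|U\|_B\le\|U\|$. Let $\bar U$ be the constant family equal to $\avg_rU(r)$. Expanding $U$ in an orthonormal eigenbasis of $M$ gives
\[
\|\bar U\|\le\|U\|,\qquad\|MU-\bar U\|\le q^{-1/4}\|U\|.
\]
Since $mh/q\le q^{-1/2}$, inequality \eqref{eq:weak} gives $\|\bar U\|_B\le q^{-1/4}\|\bar U\|$. As $q\ge256$, the triangle inequality yields
\begin{equation}\label{eq:contract}
\|MU\|_B\le2q^{-1/4}\|U\|\le q^{-1/8}\|U\|.
\end{equation}

Put $U_0=1$. For $1\le t\le\bar t$, let $U_t(r)$ be the average of $\ok(G_{j,\omega})$ over the walks with $t$ vertices that end at $r$. Under \eqref{eq:walk},
\[
\ok(G_{j,(r)})=B_r,\qquad\ok(G_{j,(\omega,r)})=B_r\ok(G_{j,\omega}).
\]
Substitute these identities in each term of $\pE[AU_t(r)^2]$. A term involves at most seven statistics: $\sigma_\nu$, $g_i$, $E_{j,r}$, two fingerprints and their two prefixes. The substitution is therefore valid, and it shows that $\|U_t\|=\|MU_{t-1}\|_B$. By \eqref{eq:contract} and the Cauchy--Schwarz inequality,
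\[
\avg_{\omega\in\Omega}\pE[A\ok(G_{j,\omega})]=\langle U_{\bar t},U_0\rangle
\le q^{-\bar t/8}\|U_0\|^2\le\gamma\,\pE[A].
\]
This completes the proof.\qed

\end{document}
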